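# Crude Coresets and Fast Streaming Algorithms for Projective Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

A *crude coreset* of $n$ points is a $(1+\varepsilon)$-accurate summary whose size may be a small power $n^\alpha$. Crude coresets were recently used to accelerate streaming algorithms for problems that already have much smaller summaries. We ask whether they can exist where small summaries do not.

We answer this question for projective clustering, which fits $k$ affine subspaces of constant dimension $j$ to points of $[\Delta]^d$ under the sum of $z$-th powers of distances. Previous coreset bounds are at least exponential in $k$ and give no compression once $k\ge\log_2 n$. For $\Delta=\mathrm{poly}(n)$ and every constant $\alpha>0$, we construct coresets of size $n^\alpha\,\mathrm{poly}(k,d,1/\varepsilon)$. Over a wide range of parameters, we show that the optimal size is
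$$\exp\Big((1+o(1))\sqrt{2zj\ln k\ln\Delta}\Big),$$
with the same leading constant in the upper and lower bounds. We also maintain crude coresets on insertion-only streams in $\mathcal O(d+\log k+\log\log n)$ expected amortized update time.

## 1 Introduction

A streaming algorithm sees each data point once and has room for only a small part of its input. The standard tool for optimization in this model is a *coreset*, a weighted subset on which every candidate solution has nearly the same cost as on the whole dataset. Most work on coresets aims for sizes that are polylogarithmic in the number $n$ of points, or independent of it.

Anonymous (2027) showed that much larger coresets are also useful; see also Cohen-Addad et al. (2025). Their *crude sampling scheme* shortens a stream by a polynomial factor while keeping $(1+\varepsilon)$ accuracy, and a slower refined scheme then processes the survivors. The crude scheme is fast because a polynomial grid has only constantly many scales when factors of $n^\alpha$ are ignored. They obtain fast algorithms for fitting $k$ points, i.e., $(k,z)$-clustering, and for fitting one subspace, i.e., projection-cost preservation. Both problems have small coresets, so crudeness serves there only to save time.

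The common generalization of these two problems is *projective clustering*, in which we fit $k$ subspaces. Here compression itself is the obstacle. Coresets are known for $k$ lines (Feldman et al., 2006), and for higher-dimensional flats when the input lies on a grid (Edwards & Varadarajan, 2005; Varadarajan & Xiao, 2012a;b; Tukan et al., 2022). Streaming algorithms follow by merge-and-reduce; see, e.g., Woodruff & Zhou (2026). However, all of these bounds grow at least exponentially with $k$, so they exceed $n$ already for $\log_2 n$ lines. This leads to the following question:

*Can crude coresets exist, and be maintained quickly, for a problem that has no small coresets?*

### 1.1 Our Contributions

We show that projective clustering is such a problem, and we determine how crude its coresets must be.

A *$j$-flat* is an affine subspace of dimension $j$, and a *query* $\mathcal F$ is a nonempty set of at most $k$ such flats. For a set $X$ with weights $w_x$, let
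$$\mathrm{cost}(X,\mathcal F)=\sum_{x\in X}w_x\min_{F\in\mathcal F}\mathrm{dist}(x,F)^z .$$
A *$(1+\varepsilon)$-coreset* is a reweighted subset that preserves the cost of every query within a factor $1\pm\varepsilon$. The points lie in $[\Delta]^d$, while the flats are unrestricted. Throughout, $j\ge1$ and $z\ge1$ are constants, $d>j$, and hidden constants may depend on $j$ and $z$. We write
$$K=4k\ln(2n),\qquad \Psi=\exp\sqrt{2zj\,\ln K\,\ln(\Delta\sqrt d)} .$$

**Crude coresets.** Our first result removes the exponential dependence on $k$.

**Theorem 1.1** (Restated in Theorem 3.2). *Given $n$ points in $[\Delta]^d$ and $\varepsilon\in(0,1)$, a polynomial-time algorithm outputs, with high probability, a $(1+\varepsilon)$-coreset for projective clustering of size $\mathcal O(d\varepsilon^{-2}K^{j+4}\Psi)$.*

The AM–GM inequality gives $\Psi\le(\Delta\sqrt d)^{\beta}K^{zj/(2\beta)}$ for every $\beta>0$. Thus for $\Delta=\mathrm{poly}(n)$ the size is $n^\alpha\,\mathrm{poly}(k,d,1/\varepsilon)$ for every constant $\alpha>0$. It is $n^{o(1)}$ whenever $k$, $d$ and $1/\varepsilon$ are $n^{o(1)}$. The range of $k$ for which compression is possible therefore grows from logarithmic to polynomial in $n$. For constant $k$, the earlier polylogarithmic bounds remain better.

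| Reference | Flats | Coreset size |
|---|---|---|
| Feldman et al. (2006) | $j=1$ | $(\log n)^{\mathcal O(k)}$ |
| Varadarajan & Xiao (2012a;b) | any $j$ | $(\log n)^{f(j,k)}$ |
| Tukan et al. (2022) | any $j$ | $(\log n)^{\mathcal O(k)}$ |
| Theorem 1.1 (this work) | any $j$ | $n^\alpha\,\mathrm{poly}(k)$ for every $\alpha>0$ |

Figure 1: Coresets for projective clustering with $\Delta=\mathrm{poly}(n)$ and constant $j$, $d$ and $\varepsilon$. The first row does not need the grid assumption.

**Lower bound.** The factor $\Psi$ is inherent, even for summaries that are not coresets.

**Theorem 1.2** (Restated in Theorem 5.1). *Let $\Delta$ be sufficiently large, $k\ge\ln\Delta$, and $b=\lfloor k/(2\sqrt{zj\ln\Delta})\rfloor$. For some input in $[\Delta]^d$, every $\frac32$-coreset has at least $k^{-\mathcal O(1)}\exp\sqrt{2zj\ln b\ln\Delta}$ points. Up to a constant factor, any sketch that estimates costs within a factor of $3$ needs as many bits.*

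In particular, size $\mathrm{poly}(k,\log n)$ is impossible even for lines in the plane. Combining the two theorems gives the exact exponent.

**Corollary 1.3.** *Suppose that $n=\Delta^{\Theta(1)}$, $\ln\ln\Delta=o(\ln k)$ and $\ln k=o(\ln\Delta)$. Suppose also that $\varepsilon\le\frac12$ and $d,1/\varepsilon\le\mathrm{poly}(k)$. Then the optimal coreset size for inputs of at most $n$ points is $\exp\big((1+o(1))\sqrt{2zj\ln k\ln\Delta}\big)$ in the worst case.*

**Fast update time.** Update time logarithmic in $k$ is achievable for flats, as it is for point centers.

**Theorem 1.4** (Restated in Theorem 4.2). *Let $\Delta=\mathrm{poly}(n)$ and let $\alpha>0$ be a constant. A one-pass algorithm maintains a $(1+\varepsilon)$-coreset of an insertion-only stream at all times, with high probability. It uses $n^\alpha\,\mathrm{poly}(k,d,1/\varepsilon)$ words of space and $\mathcal O(d+\log k+\log\log n)$ expected amortized update time.*

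The amortized bound holds on every prefix of the stream. A different parameter choice gives space $(Kd\Psi/\varepsilon)^{\mathcal O(1)}$ at an additional update cost of $\mathcal O(\log\Psi)$. In the setting of Corollary 1.3, this space is within a polynomial of the lower bound.

## 2 Framework for Crude Coresets

The *sensitivity* of a point is the largest fraction of the cost of a query that it can contribute. Sampling by sensitivities gives coresets (Langberg & Schulman, 2010; Feldman & Langberg, 2011), so our main task is to bound their sum.

Fix a set $P$ and a query. By averaging, one of the $k$ flats is close to a $\frac1{2k}$ fraction of $P$. Suppose that every such fraction spans at least $1/t$ of the volume that $P$ spans. Extrapolating from this fraction, we find that the same flat is close to all of $P$, up to a factor $\mathcal O(t)$. The sensitivities in $P$ then sum to $\mathcal O(t^z)$.

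If instead some $\frac1{2k}$ fraction has small volume, we remove it and recurse on it. There are at most $K$ removals from any one set. Volumes on the grid are bounded above and below, so the recursion has depth about $j\log_t\Delta$. For $t=\Delta^{\Omega(1)}$ this depth is constant, and the number of pieces is polynomial in $K$. To obtain the sharp exponent, we let $t$ decrease with the depth so that all levels contribute equally.

> (1) Partition the input into pieces in which every $\frac1{2k}$ fraction has large volume.
>
> (2) Sample within each piece in proportion to weight.
>
> (3) In a stream, compute the pieces of a small random sample, and use them to filter the other points before applying (1) and (2).

Figure 2: Outline of the approach.

Several ingredients come from earlier work. Edwards & Varadarajan (2005) use the volumes of integer simplices as a potential, and Dunagan & Vempala (2004) use a related potential for outlier removal. The recursion of Edwards and Varadarajan, like that of Tukan et al. (2022), accounts for the flats one at a time, so $k$ appears in its depth. In ours, $k$ appears in the branching factor. Taking polynomially large steps is the idea behind the crude quadtree of Anonymous (2027). Our initial peeling step follows Feldman et al. (2007). Testing points against a uniform sample goes back to Clarkson (1995); see also Cohen et al. (2015). Magen (2007) studied random projections that preserve distances to flats.

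## 3 Crude Coresets for Projective Clustering

For a tuple $B=(b_0,\dots,b_r)$, let $\mathrm{vol}(B)$ be the $r$-dimensional volume of the parallelepiped with edges $b_i-b_0$. It does not depend on the order of the points, and it equals $1$ if $r=0$.

For a nonempty set $P$, let $\mathrm{rank}(P)=\min(j,\dim\mathrm{aff}P)$. A *basis* of $P$ is a tuple of $\mathrm{rank}(P)+1$ points of $P$ with the largest volume, and $V(P)$ denotes this volume. Having fixed a basis, let
$$Z_P=\Big\{b_0+\sum_{i\ge1}\lambda_i(b_i-b_0):|\lambda_i|\le1\Big\}.$$

To avoid searching over all subsets of $P$, we use a polynomial family. Let $B$ be an affinely independent tuple of at most $j+1$ points of $P$. Its *cell* $P_B$ consists of the points $y\in P$ such that

- replacing any one point of $B$ by $y$ does not increase the volume, and
- $y\in\mathrm{aff}B$ if $B$ has fewer than $j+1$ points.

Every subset of $P$ with basis $B$ is contained in $P_B$ and has the same rank as $P_B$.

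---

**Algorithm 1** Decomposition into pieces

**Require:** Weighted set $X\subset[\Delta]^d$; thresholds $t_0,\dots,t_{D-1}\ge1$ with product at least $(\Delta\sqrt d)^j$; $t_D=1$

Set $U\leftarrow X$. While $U\ne\emptyset$:

1. Among flats $H$ spanned by at most $j+1$ points of $U$, find one with the smallest radius $\rho$ such that $U'=\{x\in U:\mathrm{dist}(x,H)\le\rho\}$ has weight at least $w(U)/2k$.
2. Call Split$(U',0,\rho)$ and remove $U'$ from $U$.

**Procedure** Split$(P,\ell,\rho)$:

1. While $P$ has a cell $P_B$ with $w(P_B)\ge w(P)/2k$ such that $\mathrm{rank}(P_B)<\mathrm{rank}(P)$ or $V(P_B)<V(P)/t_\ell$:
   - Call Split$(P_B,\ell,\rho)$ if the rank is smaller, and Split$(P_B,\ell+1,\rho)$ otherwise.
   - Remove $P_B$ from $P$.
2. If $P\neq\emptyset$, output $P$ as a piece with *label* $\ell$ and *radius* $\rho_P=\rho$.

---

From now on, weighted sets have weights at least $1$ and total weight at most $2n$. The next two statements are proved in Appendix B.

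**Lemma 3.1.** *Algorithm 1 runs in polynomial time and partitions $X$ into pieces with labels in $\{0,\dots,D\}$. The pieces have the following properties.*

1. *At most $2K^{\ell+j+1}$ pieces have label at most $\ell$.*
2. *For each piece $P$ with label $\ell$ and each query $\mathcal F$, some $F\in\mathcal F$ satisfies*
$$\Big(\rho_P+\max_{x\in P}\mathrm{dist}(x,F)\Big)^z\le\mathcal O(t_\ell^z)\cdot\frac{\mathrm{cost}(X,\mathcal F)}{w(P)} .$$
3. *Every point of a piece $P$ is within distance $(j+2)\rho_P$ of $Z_P$.*

**Theorem 3.2.** *The sensitivities of a weighted set $X\subset[\Delta]^d$ sum to $\mathcal O(K^{j+3}\Psi)$. A polynomial-time algorithm outputs, with high probability, a $(1+\varepsilon)$-coreset of $X$ with $\mathcal O(d\varepsilon^{-2}K^{j+4}\Psi)$ points, each of weight at least $1$.*

## 4 Fast Streaming Algorithm

Algorithm 1 is too slow to run on the whole stream, so we run it on a small sample of each block. A point near a large piece of the sample has low sensitivity, and most points of the block are near such a piece. It remains to find this piece in logarithmic time.

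We project to $j+1$ dimensions and use point location. So small a projection fails on a noticeable fraction of the points, and we therefore verify each answer in $\mathbb R^d$. A failure then costs one extra stored point and does not affect correctness.

Let $C$ denote sufficiently large constants, and let $\Lambda=CdK/\varepsilon^2$ be as in Lemma A.3. For an integer $D\ge1$ and a rate $\eta\in(0,1)$, set
$$t=(\Delta\sqrt d)^{j/D},\quad M=2K^{D+j+1},\quad \mu=\frac{\sqrt{j+1}\,M}{\eta^2},\quad r=\frac{C\Lambda(t\mu)^zM}{\eta^2},\quad N=\lceil rd\rceil^{C}.$$

---

**Algorithm 2** Crude filter

**Require:** Block $X$ of $N\le n$ points of weight $1$

1. Put each point into a sample $A$ independently with probability $r/N$. If $|A|>2r$, return $X$.
2. Run Algorithm 1 on $A$ with $t_0=\dots=t_{D-1}=t$. Call a piece *heavy* if it has at least $\eta r/M$ points.
3. Draw $G\in\mathbb R^{(j+1)\times d}$ with independent standard Gaussian entries. For each heavy piece $P$, let $Q_P=GZ_P+[-\rho_P/\eta,\rho_P/\eta]^{j+1}$.
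4. For each $x\in X$, use point location to find one heavy $P$ with $Gx\in Q_P$, if there is one. *Accept* $x$ if this piece satisfies $\mathrm{dist}(x,Z_P)\le\mu\rho_P$.
5. Keep each accepted point independently with probability $\eta$ and weight $1/\eta$. Keep all other points with weight $1$.

---

The next two statements are proved in Appendix C.

**Lemma 4.1.** *Algorithm 2 uses $\mathcal O(N(d+D\log K))$ time and $\mathcal O(Nd)$ space. Its output has expected size $\mathcal O(\eta N)$ and is a $(1+\varepsilon)$-coreset of $X$ with high probability.*

**Theorem 4.2.** *For every integer $D\ge1$, a one-pass algorithm maintains, with high probability, a $(1+\varepsilon)$-coreset of every prefix of a stream of at most $n$ points in $[\Delta]^d$. It uses $\mathcal O(d+D\log K)$ expected amortized update time and $(K^D\Delta^{1/D}d/\varepsilon)^{\mathcal O(1)}$ words of space, where the exponent depends only on $j$ and $z$.*

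A large constant $D$ gives Theorem 1.4, and $D=1+\lfloor\sqrt{\ln\Delta/\ln K}\rfloor$ gives space $(Kd\Psi/\varepsilon)^{\mathcal O(1)}$. In either case, applying Theorem 3.2 to the stored points produces a coreset of the size in Theorem 1.1.

## 5 Lower Bound

Our hard instance is a product of Cantor-type sets, in which any one point can be isolated using $b-1$ flats per scale. Har-Peled (2006) used a recursive instance to prove an exponential lower bound for weighted centers on the real line. Our task is to fit as many scales as possible into the grid. We do so by choosing the gaps in the same geometric progression as the thresholds of the upper bound. The proof is in Appendix D.

**Theorem 5.1.** *Let $\Delta$ be sufficiently large, $k\ge\ln\Delta$, and $b=\lfloor k/(2\sqrt{zj\ln\Delta})\rfloor$. There is a set $X\subset[\Delta]^d$ with*
$$|X|\ge k^{-\mathcal O(1)}\exp\sqrt{2zj\ln b\ln\Delta}$$
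*such that every $\frac32$-coreset of any $X'\subseteq X$ contains all of $X'$. Moreover, a sketch of subsets of $X$ that estimates the cost of any given query within a factor of $3$, with probability $2/3$, requires $\Omega(|X|)$ bits.*

The grid assumption is therefore essential. For $\log^3n\le k\le n$, the theorem gives $n$ points with $\mathcal O(\log^2n/\log k)$-bit coordinates from which no point can be dropped.

## References

Anonymous. Fast streaming algorithms for high-dimensional optimization. Under review at ICLR, 2027.

J. L. Bentley and J. B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. *J. Algorithms*, 1980.

K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 1995.

M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. In *ITCS*, 2015.

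V. Cohen-Addad, L. Wang, D. P. Woodruff, and S. Zhou. Fast, space-optimal streaming algorithms for clustering and subspace embeddings. arXiv:2504.16229, 2025.

D. Dobkin and R. J. Lipton. Multidimensional searching problems. *SIAM J. Comput.*, 1976.

J. Dunagan and S. Vempala. Optimal outlier removal in high-dimensional spaces. *J. Comput. Syst. Sci.*, 2004.

M. Edwards and K. Varadarajan. No coreset, no cry: II. In *FSTTCS*, 2005.

D. Feldman, A. Fiat, and M. Sharir. Coresets for weighted facilities and their applications. In *FOCS*, 2006.

D. Feldman, A. Fiat, D. Segev, and M. Sharir. Bi-criteria linear-time approximations for generalized k-mean/median/center. In *SoCG*, 2007.

D. Feldman and M. Langberg. A unified framework for approximating and clustering data. In *STOC*, 2011.

S. Har-Peled. Coresets for discrete integration and clustering. In *FSTTCS*, 2006.

S. Har-Peled and S. Mazumdar. On coresets for k-means and k-median clustering. In *STOC*, 2004.

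I. Kremer, N. Nisan, and D. Ron. On randomized one-round communication complexity. *Comput. Complexity*, 1999.

M. Langberg and L. J. Schulman. Universal ε-approximators for integrals. In *SODA*, 2010.

A. Magen. Dimensionality reductions in ℓ₂ that preserve volumes and distance to affine spaces. *Discrete Comput. Geom.*, 2007.

S. Meiser. Point location in arrangements of hyperplanes. *Inf. Comput.*, 1993.

R. Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. *C. R. Acad. Sci. Paris*, 1993.

M. Tukan, X. Wu, S. Zhou, V. Braverman, and D. Feldman. New coresets for projective clustering and applications. In *AISTATS*, 2022.

K. Varadarajan and X. Xiao. A near-linear algorithm for projective clustering integer points. In *SODA*, 2012a.

K. Varadarajan and X. Xiao. On the sensitivity of shape fitting problems. In *FSTTCS*, 2012b.

H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 1968.

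D. P. Woodruff and S. Zhou. The adversarial robustness of sketching and streaming algorithms. arXiv:2607.14432, 2026.

## A Preliminaries

We work on a real RAM with unit-cost arithmetic and unit-cost uniform and Gaussian sampling. The stream is fixed in advance, and the bound $n$ is known. Point sets may contain repetitions. High probability means probability at least $1-n^{-c}$ for any desired constant $c$. In the upper bounds we assume $k\le n$ and $1/\varepsilon\le\mathrm{poly}(n)$, since otherwise we may store the input.

We write $\mathrm{dist}(x,\mathcal F)=\min_{F\in\mathcal F}\mathrm{dist}(x,F)$. The sensitivity of $x\in X$ is
$$s(x)=\sup_{\mathcal F}\frac{w_x\,\mathrm{dist}(x,\mathcal F)^z}{\mathrm{cost}(X,\mathcal F)},$$
where the supremum is over queries of positive cost.

For a flat $F$, the map $x\mapsto x-\mathrm{proj}_F(x)$ is affine. Hence, whenever $\sum_i\lambda_i=1$,
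$$\mathrm{dist}\Big(\sum_i\lambda_ib_i+h,\;F\Big)\le\sum_i|\lambda_i|\,\mathrm{dist}(b_i,F)+\|h\|_2. \tag{1}$$

We use two classical facts.

**Fact A.1** (Warren, 1968; Pollack & Roy, 1993). *Any $q$ polynomials of constant degree in $v$ real variables realize at most $(2q)^{\mathcal O(v)}$ sign patterns in $\{-,0,+\}^q$.*

**Fact A.2** (Dobkin & Lipton, 1976; Meiser, 1993). *Any $q\ge2$ hyperplanes in a space of constant dimension can be preprocessed in $q^{\mathcal O(1)}$ time so that the face of their arrangement containing a given point can be found in $\mathcal O(\log q)$ time.*

The next lemma is standard sensitivity sampling, in the independent form that we need.

**Lemma A.3.** *Let $\Lambda=CdK/\varepsilon^2$. Keep each $x\in X$ independently with a positive probability $p_x\ge\min(1,\Lambda s(x))$, and give it weight $w_x/p_x$. With high probability, the result is a $(1+\varepsilon)$-coreset.*

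*Proof.* Queries of cost zero are preserved. For any other query, let $f_x=w_x\mathrm{dist}(x,\mathcal F)^z/\mathrm{cost}(X,\mathcal F)$, so that $\sum_xf_x=1$. Let $\xi_x$ indicate that $x$ is kept. The relative error is $\sum(\xi_x-p_x)f_x/p_x$, summed over points with $p_x<1$. These points satisfy $f_x/p_x\le1/\Lambda$.

Round each $f_x/p_x$ down to a multiple $g_x$ of $\varepsilon/(4n)$. Since $|X|\le2n$, this changes the error by at most $\varepsilon/2$. The sum $\sum(\xi_x-p_x)g_x$ has terms bounded by $1/\Lambda$ and variance at most $\sum p_xg_x^2\le1/\Lambda$. By Bernstein's inequality, its absolute value exceeds $\varepsilon/2$ with probability at most $2e^{-\Omega(\varepsilon^2\Lambda)}$.

It remains to count the vectors $g$. Describe each flat by a point and an orthonormal frame, and add a variable $v$ for $\mathrm{cost}(X,\mathcal F)^{2/z}$. For a multiple $\theta\le1$ of $\varepsilon/(4n)$, whether $f_x/p_x\ge\theta$ is determined by the signs of the polynomials
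$$\mathrm{dist}(x,F)^2-(\theta p_x/w_x)^{2/z}\,v,\qquad F\in\mathcal F.$$
In total there are $\mathrm{poly}(n)$ such polynomials, of degree at most $4$, in $\mathcal O(dk)$ variables. By Fact A.1 there are $e^{\mathcal O(dK)}$ vectors $g$, and a union bound completes the proof. □

## B Analysis of the Decomposition

### B.1 Structural Properties of Volumes

Let $B=(b_0,\dots,b_r)$ be affinely independent, with $r\ge1$. Every point can be written uniquely as $x=\sum_i\lambda_ib_i+h$, where $\sum_i\lambda_i=1$ and $h$ is orthogonal to $\mathrm{aff}B$. Let $a_i$ be the distance from $b_i$ to the affine hull of the other points of $B$. The distance from $x$ to that hull is $\sqrt{\lambda_i^2a_i^2+\|h\|_2^2}$, so
$$\frac{\mathrm{vol}(B\text{ with }b_i\text{ replaced by }x)}{\mathrm{vol}(B)}=\sqrt{\lambda_i^2+\|h\|_2^2/a_i^2}. \tag{2}$$

We first show that a subset of large volume controls the whole set.

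**Lemma B.1.** *Suppose $P$ lies within distance $\rho$ of a flat $H$ of dimension at most $j$. Let $Y\subseteq P$ have the same rank as $P$, let $B$ be a basis of $Y$, and let $\gamma=V(P)/V(Y)$. Then each $x\in P$ equals $\sum_i\lambda_ib_i+h$ with $\sum_i\lambda_i=1$, $|\lambda_i|\le\gamma$ and $\|h\|_2\le(j+2)\gamma\rho$.*

*Proof.* If the rank is $0$, all points of $P$ coincide. Otherwise, (2) gives $|\lambda_i|\le\gamma$. If the rank is less than $j$, then $P\subseteq\mathrm{aff}B$ and $h=0$.

Suppose the rank is $j$ and $h\ne0$. The simplex on $B$ and $x$ has dimension $j+1$, so its direction space contains a unit vector orthogonal to $H$. Its width along this vector is at most $2\rho$, and hence its inradius is at most $\rho$. In our normalization, the volume of a simplex equals its inradius times the sum of the volumes of its facets. There are $j+2$ facets, each of volume at most $V(P)$. Therefore
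$$V(Y)\,\|h\|_2=\mathrm{vol}(B,x)\le(j+2)\rho\,V(P).\qquad\square$$

Next, passing from a subset to its cell increases the volume by only a constant factor.

**Lemma B.2.** *Every cell satisfies $V(P_B)\le(2j+2)^j\,\mathrm{vol}(B)$.*

*Proof.* Let $B=(b_0,\dots,b_r)$, so that $P_B$ has rank $r$. The case $r=0$ is immediate. Otherwise, let $a=\min_ia_i$. By (2), each point of $P_B$ has $|\lambda_i|\le1$ and $\|h\|_2\le a$. A difference of two such points is therefore a sum of $r+1$ terms: a multiple of each edge $b_i-b_0$, with coefficient in $[-2,2]$, and a vector of length at most $2a$.

Expand the exterior product of $r$ such differences into $(r+1)^r$ terms. A nonzero term uses $q$ distinct edges for some $q\le r$. Its norm is at most $2^r\,\mathrm{vol}(B')\,a^{r-q}$, where $B'$ consists of $b_0$ and the endpoints of these edges. Adding a missing point of $B$ to $B'$ multiplies the volume by at least $a$, so $\mathrm{vol}(B')\,a^{r-q}\le\mathrm{vol}(B)$. Summing over the terms proves the claim. □

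When the rank drops, $V$ may increase, because a thin simplex can have a large face. We therefore normalize by the lattice. For $P\subset\mathbb Z^d$, let $\mathcal L_P$ be the lattice of integer vectors parallel to $\mathrm{aff}P$, with $\det\{0\}=1$. Define
$$\Phi(P)=\begin{cases}V(P)&\text{if }\mathrm{rank}(P)=j,\\ V(P)/\det\mathcal L_P&\text{if }\mathrm{rank}(P)<j.\end{cases}$$

**Lemma B.3.** *If $\emptyset\ne Y\subseteq P\subset[\Delta]^d$, then $1\le\Phi(Y)\le\Phi(P)\le(\Delta\sqrt d)^j$. If $Y$ and $P$ have the same rank, then $\Phi(Y)/\Phi(P)=V(Y)/V(P)$.*

*Proof.* For an affinely independent integer tuple $B$, let $\langle B\rangle$ be the lattice generated by its edges. Let $I(B)=\mathrm{vol}(B)/\det\mathcal L_B$ be the index of $\langle B\rangle$ in $\mathcal L_B$. Since $(\det\mathcal L_B)^2$ is a positive integer, $1\le I(B)\le\mathrm{vol}(B)$. This gives $\Phi\ge1$. It also gives the upper bound, since edges have length at most $\Delta\sqrt d$.

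If the ranks are equal and less than $j$, then $\mathcal L_Y=\mathcal L_P$. All claims for equal ranks follow.

If $Y$ has smaller rank, extend a basis $B$ of $Y$ to an affinely independent tuple $B'$ of $\mathrm{rank}(P)+1$ points of $P$. Independence gives $\langle B'\rangle\cap\mathcal L_B=\langle B\rangle$. Thus $\mathcal L_B/\langle B\rangle$ embeds in $\mathcal L_{B'}/\langle B'\rangle$, and $\Phi(Y)=I(B)\le I(B')\le\Phi(P)$. □

### B.2 Bounding the Total Sensitivity

*Proof of Lemma 3.1.* **Size of the recursion.** Each iteration of either loop removes at least a $\frac1{2k}$ fraction of the remaining weight. Nonempty sets have weight at least $1$, so each loop has at most $2k\ln(2n)+1\le K$ iterations. The calls to Split thus form a forest with at most $K$ roots and at most $K$ children per node.

By Lemma B.3 and induction, the current set in a call with label $\ell$ satisfies
$$\Phi(P)\le\frac{(\Delta\sqrt d)^j}{t_0\cdots t_{\ell-1}} .$$
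At label $D$ this is at most $1$. A child with label $D+1$ would have $\Phi<1$, which is impossible.

Along each edge of the forest, either the label increases or the rank decreases. A node with label at most $\ell$ therefore has depth at most $\ell+j$, and there are at most $2K^{\ell+j+1}$ such nodes. Each outputs at most one piece, which proves property 1.

The children of a node are disjoint, nonempty, proper subsets of it, so the forest also has $\mathcal O(|X|)$ nodes. Each step is a search over tuples of constant size. Hence the running time is polynomial.

**An averaging step.** Fix a query $\mathcal F$ and a nonempty $U\subseteq X$, and let
$$u(U)=\big(2\,\mathrm{cost}(X,\mathcal F)/w(U)\big)^{1/z}.$$
By Markov's inequality, at least half of the weight of $U$ lies within distance $u(U)$ of $\mathcal F$. Hence some $Y\subseteq U$ with $w(Y)\ge w(U)/2k$ lies within $u(U)$ of a single flat $F\in\mathcal F$.

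**The radius.** Let $P$ be a piece, and apply the averaging step to the set $U$ for which $\rho_P$ was chosen. Lemma B.1, with both sets equal to $Y$, shows that $Y$ lies within $(j+2)u(U)$ of the flat spanned by its basis. The algorithm considers this flat, and $P\subseteq U$. Therefore
$$\rho_P\le(j+2)\,u(U)\le(j+2)\,u(P).$$

**Properties 2 and 3.** Now apply the averaging step to $P$ itself, obtaining new $Y$ and $F$. Let $B$ be a basis of $Y$. The cell $P_B$ contains $Y$, so it has weight at least $w(P)/2k$, and yet it was not removed. It follows that $\mathrm{rank}(Y)=\mathrm{rank}(P_B)=\mathrm{rank}(P)$ and, by Lemma B.2,
$$V(P)\le t_\ell\,V(P_B)\le(2j+2)^j\,t_\ell\,V(Y).$$
Thus Lemma B.1 applies with $\gamma=\mathcal O(t_\ell)$. By (1), every $x\in P$ satisfies
$$\mathrm{dist}(x,F)\le(j+1)\gamma\,u(P)+(j+2)\gamma\rho_P=\mathcal O(t_\ell)\,u(P).$$
Together with the bound on $\rho_P$, this is property 2. Property 3 is Lemma B.1 with $Y=P$. □

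*Proof of Theorem 3.2.* Set
$$D=\Big\lceil\sqrt{2zj\ln(\Delta\sqrt d)/\ln K}\Big\rceil,\qquad t_\ell=K^{(D-\ell)/z}.$$
The thresholds have product $K^{D(D+1)/(2z)}\ge(\Delta\sqrt d)^j$, and $K^D\le K\Psi$.

For $x$ in a piece $P$ with label $\ell$, let $\sigma_x=\min(1,Ct_\ell^zw_x/w(P))$. Property 2 gives $\sigma_x\ge s(x)$, and property 1 gives
$$\sum_x\sigma_x\le\sum_{\ell=0}^D2K^{\ell+j+1}\cdot CK^{D-\ell}=\mathcal O\big((D+1)K^{D+j+1}\big).$$
If $D+1\le K$, this is $\mathcal O(K^{j+3}\Psi)$. Otherwise $D\ge\ln(2n)$, and then $\sum_x\sigma_x\le2n\le K^D\le K\Psi$.

Finally, apply Lemma A.3 with $p_x=\min(1,\Lambda\sigma_x)$. The bound on the size follows from a Chernoff bound. □

## C Analysis of the Streaming Algorithm

*Proof of Lemma 4.1.* By Lemma 3.1, the sample $A$ has at most $M$ pieces.

**Correctness.** Suppose $x$ is accepted through a piece $P$. Given a query, let $F$ be the flat from property 2, applied to $A$. Each point of $Z_P$ is an affine combination of the basis with $\sum_i|\lambda_i|\le2j+1$. By (1),
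$$\mathrm{dist}(x,F)\le(2j+1)\max_{y\in P}\mathrm{dist}(y,F)+\mu\rho_P .$$
We have $\mathrm{cost}(A,\mathcal F)\le\mathrm{cost}(X,\mathcal F)$, and $P$ is heavy. Hence the sensitivity of $x$ in $X$ is at most $\mathcal O((t\mu)^zM/(\eta r))\le\eta/\Lambda$. This holds for every outcome of $A$ and $G$, so Lemma A.3 applies to step 5.

**Most points are near a heavy piece.** Let
$$W=\bigcup_{P\text{ heavy}}\{x:\mathrm{dist}(x,Z_P)\le(j+2)\rho_P\}.$$
By property 3, $A\setminus W$ contains only points of light pieces, so $|A\setminus W|\le\eta r$.

Each $Z_P$ is determined by at most $j+1$ points of $X$. Each $\rho_P$ is the distance from a point of $X$ to a flat spanned by at most $j+1$ points of $X$. Thus $W$ belongs to a family of $N^{\mathcal O(M)}$ sets that depends only on $X$.

Fix a member of this family that misses at least $2\eta N$ points of $X$. By a Chernoff bound, it misses at most $\eta r$ points of $A$ with probability at most $e^{-\eta r/4}$. Since $\eta r\ge CM\ln(2n)/\eta$, a union bound shows that $|X\setminus W|\le2\eta N$ except with probability $\eta$. The event $|A|>2r$ also has probability at most $\eta$.

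**Most of these points are accepted.** Fix $A$ and $x\in X\cap W$. Then $x=y+h$ with $y\in Z_{P_0}$ and $\|h\|_2\le(j+2)\rho_{P_0}$, for some heavy piece $P_0$. By Markov's inequality, $\|Gh\|_\infty\le\rho_{P_0}/\eta$ except with probability $\mathcal O(\eta)$. In that case $Gx\in Q_{P_0}$, so step 4 finds some heavy piece, possibly a different one.

For each heavy $P$, fix a $(j+1)$-dimensional linear subspace $E_P$ containing $x-Z_P$. In an orthonormal basis of $E_P$, the restriction of $G$ is a square Gaussian matrix. The distance from each of its columns to the span of the others is distributed as $|\mathcal N(0,1)|$. Its least singular value is at least the smallest of these distances divided by $\sqrt{j+1}$. By a union bound, except with probability $\mathcal O(\eta)$,
$$\|Gv\|_2\ge\frac\eta M\|v\|_2\qquad\text{for all heavy }P\text{ and all }v\in E_P .$$
If step 4 finds $P$, then some $y'\in Z_P$ has $\|G(x-y')\|_2\le\sqrt{j+1}\,\rho_P/\eta$. The displayed inequality gives $\|x-y'\|_2\le\mu\rho_P$, so $x$ is accepted.

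Altogether, $\mathcal O(\eta N)$ points are not accepted in expectation. The expected size of the output is therefore $\mathcal O(\eta N)$.

**Time and space.** Each $Q_P$ is a Minkowski sum of at most $2j+1$ segments in $\mathbb R^{j+1}$, so it is defined by $\mathcal O(1)$ linear inequalities. Apply Fact A.2 to the resulting $\mathcal O(M)$ hyperplanes. Each face of the arrangement is contained in or disjoint from each $Q_P$. We store with each face one piece whose $Q_P$ contains it, if there is one.

This preprocessing and step 2 take $\mathrm{poly}(r,d)\le N$ time. For each point, computing $Gx$ takes $\mathcal O(d)$ time, and locating it takes $\mathcal O(\log M)=\mathcal O(D\log K)$ time. To compute $\mathrm{dist}(x,Z_P)$, we project onto $\mathrm{aff}Z_P$ in $\mathcal O(d)$ time and examine the at most $3^j$ faces of $Z_P$. □

*Proof of Theorem 4.2.* Buffer the stream in blocks of $N$ points, and run Algorithm 2 with accuracy $\varepsilon/10$ on each full block. Feed the survivors to merge-and-reduce (Bentley & Saxe, 1980; Har-Peled & Mazumdar, 2004). For the reduction, use Theorem 3.2 with accuracy $\varepsilon/(10\log_2(2n))$, and let $m$ be its size bound. Thus survivors are grouped into buckets of $m$ points at level $0$, and two buckets at the same level are replaced by a coreset of their union at the next level.

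There are $\mathcal O(n)$ randomized calls, each with fresh randomness, so all succeed with high probability. A point passes through one filter and at most $\log_2n$ reductions. Hence the stored points always form a $(1+\varepsilon)$-coreset of the prefix.

The weights satisfy our standing assumption. They never decrease, and moving all flats to infinity shows that a $(1+\varepsilon)$-coreset preserves total weight within a factor $1\pm\varepsilon$. The algorithm aborts if a weight or size bound is violated, which happens only when some call fails.

Merge-and-reduce spends at most $T=\mathrm{poly}(m,d)$ amortized time per survivor, and $T$ does not depend on $\eta$. Set $\eta=1/T$. By Lemma 4.1, the total expected work per full block is $\mathcal O(N(d+D\log K))$. A partial block costs only $\mathcal O(d)$ per point, so the amortized bound holds on every prefix.

Finally, AM–GM gives $\Psi\le(K^D(\Delta\sqrt d)^{1/D})^{\mathcal O(1)}$. Thus $m$, $T$ and $N$ are all $(K^D\Delta^{1/D}d/\varepsilon)^{\mathcal O(1)}$, and so is the space. □

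## D Proof of the Lower Bound

*Proof of Theorem 5.1.* It suffices to treat $d=j+1$, since further coordinates can be held constant. For a large integer constant $C$, let
$$L=\Big\lfloor\sqrt{2zj\ln\Delta/\ln b}\Big\rfloor-C .$$
If $L<1$, a single point satisfies the claim, so assume $L\ge1$. Since $k\ge\ln\Delta$ and $\Delta$ is large, we have $b\ge2$ and $L\le2\sqrt{zj\ln\Delta}=\mathcal O(b)$. In particular, $Lb\le k$.

**Gaps.** For each level $i\in[L]$, let $g_i=\lceil(10Lb^i)^{1/z}\rceil$ and $c_i=\ln(bg_i)$. The $c_i$ are nondecreasing, and $c_i\le(i/z+\mathcal O(1))\ln b$. For large $C$,
$$\sum_{i=1}^Lc_i+jc_L\le\frac{(L+C)^2}{2z}\ln b\le j\ln\Delta. \tag{3}$$
Divide the levels greedily into consecutive runs, each with $\sum c_i\le\ln\Delta$. Every run except the last has sum greater than $\ln\Delta-c_L$. By (3) there are at most $j$ runs. Assign them to distinct coordinates among the first $j$.

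**Points.** Set $u_i=1$ if $i$ is the first level of its run, and $u_i=bg_iu_{i-1}$ otherwise. For each digit string $a\in\{0,\dots,b-1\}^L$, create a point whose coordinate for a run $J$ is $1+\sum_{i\in J}a_iu_i$. All other coordinates equal $1$.

By induction, the terms of a run up to level $i$ sum to less than $bu_i$. Hence different strings give different points, and each coordinate is at most $\prod_{i\in J}bg_i\le\Delta$. The resulting set $X$ has size
$$b^L\ge k^{-(C+1)}\exp\sqrt{2zj\ln b\ln\Delta}.$$

**Queries.** Fix $x\in X$ with digits $a$. For each level $i$, with coordinate $\pi(i)$, and each digit $e\ne a_i$, define the affine function
$$f_{i,e}(y)=\frac{y_{\pi(i)}-x_{\pi(i)}}{u_i}-(e-a_i)+\sqrt{1-u_i^{-2}}\,(y_{j+1}-1).$$
Its gradient is a unit vector, so $|f_{i,e}|$ is the distance to a $j$-flat. The last term vanishes on $X$. Let $\mathcal F_x$ consist of these $L(b-1)\le k$ flats. Since $|f_{i,e}(x)|=|e-a_i|$, we have $\mathrm{dist}(x,\mathcal F_x)=1$.

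Let $y\in X\setminus\{x\}$. Let $i$ be the highest level at which the digits of $y$ and $x$ differ, and let $e$ be the digit of $y$ there. The lower levels in the run of $i$ contribute at most $u_i/g_i$ in absolute value to $y_{\pi(i)}-x_{\pi(i)}$. Thus $|f_{i,e}(y)|\le1/g_i$. Fewer than $b^i$ points have highest differing level $i$, so
$$\mathrm{cost}(X\setminus\{x\},\mathcal F_x)\le\sum_{i=1}^L\frac{b^i}{g_i^z}\le\frac1{10}. \tag{4}$$

**Coresets.** Consider a $\frac32$-coreset of $X'\subseteq X$. For each of its points $y$, the query $\mathcal F_y$ shows that $y$ has weight at most $\frac32\cdot\frac{11}{10}<2$. If the coreset omitted some $x\in X'$, then by (4) its cost on $\mathcal F_x$ would be less than $\frac15$. The true cost is at least $1$, a contradiction.

**Sketches.** By (4), $\mathrm{cost}(X',\mathcal F_x)$ is at least $1$ if $x\in X'$, and at most $\frac1{10}$ otherwise. An estimate within a factor of $3$ distinguishes these cases. The sketch therefore solves the one-way INDEX problem on $|X|$ bits with probability $2/3$, which requires $\Omega(|X|)$ bits (Kremer et al., 1999). □
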